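\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\spn}{span}
\title{\bf The Exact Controller Dimension in Linear Quadratic Control of a Scalar Backward SDE with an Unobserved Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad Wang, Wang and Yan used Riccati equations to solve the backward linear quadratic problem with partial information and deterministic coefficients, and left random coefficients open. We determine how far a finite-dimensional solution extends for the scalar generator $a(W_{2t})Y_t+v_t$, where $a$ is bounded and measurable and the Brownian motion $W_2$ is unobserved. The answer is given by an order $d(a)\in\{1,2,\dots,\infty\}$. If it is finite, a Riccati equation of size $d(a)$ solves the problem. Conversely, take a digital terminal state and a cost that penalizes $Y$ and $v$ but not the martingale integrands. A controller that must once compress its past observations into one of $n$ symbols then loses at least $cn^{-2/d}$, for every positive integer $d\le d(a)$. The bound is sharp when $d=d(a)<\infty$. We characterize finite order by ordinary differential equations for $a$. Order two occurs exactly for the solitary and cnoidal waves of a Korteweg--de Vries equation, and $\lambda\tanh^2x$ has finite order exactly when $\lambda=m(2m+1)$ with $m=0,1,2,\dots$. Among continuous $2\pi$-periodic coefficients, those of finite order are dense but meagre.

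\vspace{2mm}
\noindent{\bf Keywords:}\quad Backward stochastic differential equation; partial information; random coefficient; controller memory; Lam\'e potential.

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 49N10

\section{Introduction}

The state of a backward stochastic differential equation (BSDE) is prescribed at the final time and is required to be adapted; see Pardoux and Peng \cite{PP}. Lim and Zhou \cite{LZ} solved the linear quadratic (LQ) control problem for such equations with deterministic coefficients. Sun and Wang \cite{SW} treated random coefficients by a stochastic Riccati equation. In both works the controller observes all the noise.

Huang et al. \cite{HWX} proved a maximum principle for a controller who has less information. Wang, Wang and Yan \cite{WWY} considered a linear BSDE driven by $(W_1,W_2)$ with controls adapted to $W_1$. They expressed the optimal control through Riccati equations and filtering equations of the same size as the state. Li et al. \cite{LYY} later allowed indefinite weights. The method of \cite{WWY} needs deterministic coefficients, because it takes the drift coefficient $A_t$ out of the filter of $A_tY_t$. The case of a random $A$ is raised at the end of that paper.

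A similar difficulty arises in mean-field LQ control. Matrix Riccati equations remain available when the coefficients are adapted to the conditioning filtration \cite{HFG}. For general random coefficients, Wei and Yong \cite{WY} work with Riccati equations for operators on spaces of random variables. Such a representation does not say whether infinite dimension is necessary. In nonlinear filtering, the corresponding question led to the solvable models of Bene\v s \cite{B} and to nonexistence theorems \cite{CM}. The cost of limited controller memory has been studied for Gaussian models \cite{FT} and for partially observed Markov decision processes \cite{KES}. We know of no such classification or lower bound for backward LQ problems.

In this paper we take a scalar state and $A_t=a(W_{2t})$, where $a$ is any bounded measurable function. The generator does not contain the martingale integrands $Z_1,Z_2$. Let $L=\frac12\partial_x^2-a$. The \emph{order} $d(a)$ is the dimension of the space spanned by the functions $e^{rL}1$, $r\ge0$. Our contributions are the following.

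(i) If $d(a)<\infty$, one deterministic $d(a)\times d(a)$ Riccati equation gives the optimal control for every square integrable terminal state and all standard constant weights (Theorem \ref{riccati}).

(ii) Let the terminal state be $\mathbf 1_{\{W_{1T}>W_{2T}\}}$, and let the running cost weigh $Y$ and the control but not $Z_1,Z_2$. Suppose that at one intermediate time the controller may keep only its current observation and one of $n$ symbols. Its least loss is of exact order $n^{-2/d(a)}$ if $d(a)<\infty$. It decays more slowly than every power of $n$ if $d(a)=\infty$ (Theorem \ref{main}). No linearity or continuity of the controller is assumed. It follows that $d(a)$ is the least number of internal states of an optimal Lipschitz controller (Corollary \ref{dimension}).

(iii) The order is finite exactly when $a$, up to a null set, is a smooth solution of $p(L)1=0$ for a nonzero polynomial $p$. We list all coefficients of order two, and we give arbitrarily small coefficients of every order (Theorems \ref{ode} and \ref{lame}). In the setting of (ii), for example, $a=3\tanh^2x$ needs two internal states, $a=10\tanh^2x$ needs three, and no finite number suffices for $a=4\tanh^2x$.

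(iv) A generic continuous $2\pi$-periodic coefficient has infinite order, and so does every nonconstant trigonometric polynomial. Nevertheless, every continuous $2\pi$-periodic coefficient is a uniform limit of coefficients of finite order (Theorem \ref{dense}).

Several ingredients come from elsewhere. The function $e^{rL}1$ is a bond price for the short rate $a(W_2)$. Bond prices in finite-dimensional spaces were studied by Cheng and Tehranchi \cite{CT} and Filipovi\'c \cite{F}, and the quadratic system in Lemma \ref{order}(ii) is an instance of the drift condition in \cite{F}. The invariant polynomial spaces in Theorem \ref{lame} are those of the classical Lam\'e equation (see \cite{T}), and they yield polynomial models in the sense of \cite{CT}. Theorem \ref{dense} was suggested by the density of finite-gap potentials \cite{MO}, which concerns a different spectral condition. Bounding dimension by the rank of a response to past inputs is a standard idea of realization theory; see \cite{Em} for a recent use. The main step here is to show that optimal feedback, for one fixed terminal state, cancels none of the $d(a)$ directions.

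Section 2 states the problem and defines the order. Section 3 decouples the problem when the order is finite, and Section 4 proves the lower bound. Section 5 describes the coefficients of finite order and treats two special families. Section 6 concludes.

\section{Preliminaries}

Fix $T>0$. Let $(W_1,W_2)$ be a standard planar Brownian motion with augmented filtration $\{\mathcal F_t\}$, and let $\{\mathcal F_t^{W_1}\}$ be the augmented filtration of $W_1$. We write $\E_t=\E[\,\cdot\,|\mathcal F_t^{W_1}]$. The set $\mathcal V_{ad}$ consists of the real $\{\mathcal F_t^{W_1}\}$-progressive processes $v$ with $\E\int_0^Tv_t^2dt<\infty$. The letters $c,C$ denote positive constants that may change from line to line.

The state equation and the cost are
\begin{equation}\label{state}
dY_t=\big(a(W_{2t})Y_t+v_t\big)dt+Z_{1t}dW_{1t}+Z_{2t}dW_{2t},\qquad Y_T=\zeta,
\end{equation}
\begin{equation}\label{cost}
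J(v)=\frac12\E\Big[GY_0^2+\int_0^T\big(HY_t^2+Rv_t^2+N_1Z_{1t}^2+N_2Z_{2t}^2\big)dt\Big].
\end{equation}
\textbf{Assumption A1:} $a:\R\to\R$ is bounded and Borel, and $\zeta$ is $\mathcal F_T$-measurable and square integrable.\\
\textbf{Assumption A2:} $G,H,N_1,N_2\ge0$ and $R>0$ are constants.\\
\textbf{Problem BLQ.} Minimize $J$ over $\mathcal V_{ad}$.

\medskip
By the usual BSDE estimates, $J$ is a continuous and uniformly convex quadratic functional. It therefore has a unique minimizer $v^*$, and
\begin{equation}\label{gap}
\frac R2\,\E\int_0^T|v-v^*|^2dt\le J(v)-J(v^*)\le C\,\E\int_0^T|v-v^*|^2dt.
\end{equation}

Let $\rho_r$ be the density of $N(0,r)$. Put $P_rf=\rho_r*f$ and
\[
S_rf(x)=\E\Big[\exp\Big(-\int_0^ra(x+W_{2s})ds\Big)f(x+W_{2r})\Big].
\]
We use the following standard facts (see \cite{S}). The family $S$ is a semigroup, $|S_rf|\le e^{r\|a\|_\infty}P_r|f|$, and $\int gS_rf\,dx=\int fS_rg\,dx$ for bounded $f$ and integrable $g$. Moreover,
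\begin{equation}\label{duhamel}
S_rf=P_rf-\int_0^rP_{r-s}(aS_sf)\,ds.
\end{equation}
In particular, $S$ is strongly continuous on the space $\mathcal C$ of bounded uniformly continuous functions with the supremum norm. Define
\[
u_r=S_r1,\qquad V=\spn\{u_r:r\ge0\},\qquad d(a)=\dim V,\qquad Lf=\tfrac12f''-af.
\]
Changing $a$ on a Lebesgue null set changes neither $S$ nor Problem BLQ.

\begin{lemma}\label{order}
Let $a$ be bounded and Borel.

(i) For every $\delta>0$, the space $V_\delta=\spn\{u_r:0\le r\le\delta\}$ has dimension $d(a)$.

(ii) Suppose that $d=d(a)<\infty$, and let $\phi=(\phi_1,\dots,\phi_d)^\top$ be a basis of $V$. Then $\phi$ is real analytic and $\phi,\phi',\phi''$ are bounded. There are $e\in\R^d$ and $\Lambda\in\R^{d\times d}$ such that, after $a$ is changed on a null set,
\begin{equation}\label{basis}
\phi^\top e=1,\qquad a=\phi^\top\Lambda e,\qquad L\phi^\top=-\phi^\top\Lambda.
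\end{equation}

(iii) Suppose that $a$ is continuous. If a finite-dimensional real or complex space $\mathcal E\subset C^2(\R)$ contains $1$ and satisfies $L\mathcal E\subset\mathcal E$, then $d(a)\le\dim\mathcal E$.
\end{lemma}

\begin{proof}
(i) We may assume that $\dim V_\delta<\infty$. The dimension is monotone in $\delta$ and integer valued, so $V_\varepsilon=V_{2\varepsilon}$ for some $\varepsilon\le\delta/2$. Then $S_rV_\varepsilon\subset V_\varepsilon$ for $r\le\varepsilon$, and hence for all $r$. Thus $V=V_\varepsilon$.

(ii) Since $1=u_0\in V$, the vector $e$ exists. The restriction of $S$ to $V$ is a continuous matrix semigroup, so $S_r\phi^\top=\phi^\top\exp(-r\Lambda)$ for some $\Lambda$. Integrate \eqref{duhamel} against a test function and differentiate at $r=0$. This gives the last identity of \eqref{basis} in distributions. Multiplication by $e$ gives the second identity almost everywhere. The bounded continuous function $\phi$ therefore solves the polynomial system
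\[
\tfrac12\phi''=(\phi^\top\Lambda e)\phi-\Lambda^\top\phi .
\]
Hence $\phi$ is analytic and $\phi''$ is bounded. It follows that $\phi'$ is bounded too.

(iii) A column $f$ of basis functions satisfies $Lf=Mf$ for a constant matrix $M$. This linear system has bounded coefficients, so $|f|+|f'|\le Ce^{C|x|}$. By It\^o's formula, $\exp(-rM)\exp(-\int_0^ra(x+W_{2s})ds)f(x+W_{2r})$ is a martingale. Thus $S_rf=\exp(rM)f$, and $u_r\in\mathcal E$ for all $r$.
\end{proof}

\section{Decoupling for a coefficient of finite order}

In this section $d=d(a)<\infty$, and $\phi,\Lambda,e$ are as in \eqref{basis}. Let $(Y^0,Z_1^0,Z_2^0)$ solve \eqref{state} with $v=0$. For $v\in\mathcal V_{ad}$, let $(y,z)$ be the $\{\mathcal F_t^{W_1}\}$-adapted solution of the $\R^d$-valued BSDE
\begin{equation}\label{lift}
dy=(\Lambda y+ev)dt+z\,dW_1,\qquad y_T=0.
\end{equation}
Below, $\phi$ and $\phi'$ are evaluated at $W_{2t}$ unless an argument is shown. By \eqref{basis},
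\[
d(\phi^\top y)=\big(a(W_2)\phi^\top y+v\big)dt+\phi^\top z\,dW_1+\phi'^\top y\,dW_2.
\]
Uniqueness for \eqref{state} gives
\[
Y=Y^0+\phi^\top y,\qquad Z_1=Z_1^0+\phi^\top z,\qquad Z_2=Z_2^0+\phi'^\top y.
\]
Introduce
\begin{align*}
\bar G&=G\phi(0)\phi(0)^\top,&\beta_0&=GY_0^0\phi(0),\\
\bar H_t&=\E\big[H\phi\phi^\top+N_2\phi'\phi'^\top\big],&\beta_{1t}&=\E_t\big[HY_t^0\phi+N_2Z_{2t}^0\phi'\big],\\
\bar N_t&=N_1\E\big[\phi\phi^\top\big],&\beta_{2t}&=N_1\E_t\big[Z_{1t}^0\phi\big].
\end{align*}
Since $(y,z)$ is independent of $W_2$, we obtain
\begin{equation}\label{liftcost}
\begin{aligned}
J(v)={}&J(0)+\tfrac12y_0^\top\bar Gy_0+\beta_0^\top y_0\\
&+\E\int_0^T\Big(\tfrac12y^\top\bar Hy+\beta_1^\top y+\tfrac12z^\top\bar Nz+\beta_2^\top z+\tfrac12Rv^2\Big)dt.
\end{aligned}
\end{equation}
This is a problem with complete information, to which the decoupling $y=\Upsilon X+\varphi$ of \cite{LZ,WWY} applies. It leads to
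\begin{equation}\label{ric}
\dot\Upsilon-\Lambda\Upsilon-\Upsilon\Lambda^\top-\Upsilon\bar H\Upsilon+R^{-1}ee^\top=0,\qquad\Upsilon_T=0,
\end{equation}
\begin{equation}\label{back}
d\varphi=\big[(\Lambda+\Upsilon\bar H)\varphi+\Upsilon\beta_1\big]dt+\eta\,dW_1,\qquad\varphi_T=0,
\end{equation}
\begin{equation}\label{forw}
\left\{\begin{aligned}
dX={}&-\big[(\Lambda^\top+\bar H\Upsilon)X+\bar H\varphi+\beta_1\big]dt-(I+\bar N\Upsilon)^{-1}(\bar N\eta+\beta_2)dW_1,\\
X_0={}&-(I+\bar G\Upsilon_0)^{-1}(\bar G\varphi_0+\beta_0).
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{riccati}
Let Assumptions A1--A2 hold and let $d(a)<\infty$. Then \eqref{ric}--\eqref{forw} have unique solutions, and $v^*=-R^{-1}e^\top X$.
\end{theorem}

\begin{proof}
Equation \eqref{ric} is the Riccati equation of a deterministic regulator with system matrix $-\Lambda^\top$, input matrix $\bar H^{1/2}$, state weight $R^{-1}ee^\top$ and control weight $I$. It has a unique solution, which is positive semidefinite \cite[Chapter 6]{YZ}. A product of two positive semidefinite matrices has nonnegative eigenvalues, so the inverses in \eqref{forw} exist. They are bounded by continuity. Thus \eqref{back} and \eqref{forw} are linear equations with bounded coefficients and square integrable data.

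Put $v=-R^{-1}e^\top X$, $y=\Upsilon X+\varphi$ and $z=\eta-\Upsilon(I+\bar N\Upsilon)^{-1}(\bar N\eta+\beta_2)$. Substitution shows that \eqref{lift} holds and that
\[
dX=-(\Lambda^\top X+\bar Hy+\beta_1)dt-(\bar Nz+\beta_2)dW_1,\qquad X_0=-\bar Gy_0-\beta_0.
\]
Let $(\tilde y,\tilde z)$ solve \eqref{lift} for $\tilde v\in\mathcal V_{ad}$. It\^o's formula for $X^\top\tilde y$ shows that the derivative of \eqref{liftcost} at $v$ in the direction $\tilde v$ equals $\E\int_0^T(Rv+e^\top X)\tilde v\,dt=0$. By convexity, $v=v^*$.
\end{proof}

\begin{remark}
For constant $a$ we may take $\phi=1$, and \eqref{ric} is the first Riccati equation of \cite{WWY} for this system. The weight $N_2$ appears in none of the Riccati equations of \cite{WWY}. It enters \eqref{ric} as soon as $d(a)\ge2$, because the control then acts on $Z_2$.
\end{remark}

\section{A sharp lower bound for the memory of the controller}

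We now show that the dimension $d(a)$ cannot be reduced. One terminal state suffices for all $a$.\\
\textbf{Assumption A3:} $H>0$, $N_1=N_2=0$ and $\zeta=\mathbf 1_{\{W_{1T}>W_{2T}\}}$.

\medskip
Vanishing weights are also admitted in \cite{WWY}; see Section 5.1 there.

Fix $\tau\in(0,T)$. Let $\mathcal V_{\tau,n}$ be the set of $v\in\mathcal V_{ad}$ with the following property. There is an $\mathcal F_\tau^{W_1}$-measurable symbol $\iota\in\{1,\dots,n\}$ such that $v|_{[\tau,T]}$, as an element of $L^2(\tau,T)$, is almost surely a measurable function of $\iota$ and $(W_{1s})_{\tau\le s\le T}$. The symbol and the function may be designed with full knowledge of the problem. Put
\[
\Delta_\tau(n)=\inf_{v\in\mathcal V_{\tau,n}}J(v)-J(v^*).
\]

\begin{theorem}\label{main}
Let Assumptions A1--A3 hold and let $0<\tau<T$. For every integer $d$ with $1\le d\le d(a)$ there is $c>0$ such that
\begin{equation}\label{lower}
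\Delta_\tau(n)\ge c\,n^{-2/d}\qquad\text{for all }n\ge1.
\end{equation}
If $d(a)<\infty$, then also $\Delta_\tau(n)\le C\,n^{-2/d(a)}$. The constants may depend on $a,d,\tau,T$ and the weights, but not on $n$.
\end{theorem}

The proof rests on three lemmas. Dividing $J$ by $H$, we assume that $H=1$. Write $(\cdot,\cdot)$ for the inner product of $L^2(0,T)$, and put $\langle f_1,f_2\rangle_t=\E[f_1(W_{2t})f_2(W_{2t})]$. For $g\in L^2(0,T)$ and $f\in\mathcal C$, define
\[
U_tg=\int_t^Tu_{r-t}\,g(r)\,dr\in\mathcal C,\qquad (U_t^*f)(r)=\mathbf 1_{\{r\ge t\}}\langle f,u_{r-t}\rangle_t.
\]
Then $(U_t^*f,g)=\langle f,U_tg\rangle_t$. Further, set
\begin{align*}
K_t&=\int_t^TU_s^*U_s\,ds,&Q_t&=(R+K_t)^{-1},\\
\ell_t&=\int_t^TU_s^*S_{T-s}\,ds,&D_t&=S_{T-t}-U_tQ_t\ell_t.
\end{align*}
The operator $K_t$ is self-adjoint and nonnegative. All these families are uniformly bounded and strongly continuous in $t$, and $\dot Q_t=Q_tU_t^*U_tQ_t$ in the strong sense. Let $\chi_t$ denote multiplication by $\mathbf 1_{[t,T]}$. For $s\ge t$ we have $U_s\chi_t=U_s$ and $\chi_tU_s^*=U_s^*$. Hence $K_t$ and $Q_t$ commute with $\chi_t$.

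For $t<T$ and $z\in\R$, define $F(t,z)\in\mathcal C$ and $b(t,z)\in L^2(0,T)$ by
\[
F(t,z)(x)=\int_{-\infty}^{z-x}\rho_{T-t}(x')dx',\qquad b(t,z)=Q_tU_t^*D_tF(t,z).
\]
We have $\partial_zF(t,z)=\rho_{T-t}(z-\cdot)$. The maps $b$ and $\partial_zb$ are bounded and continuous on $[0,\tau]\times\R$.

The first lemma isolates the dependence of the optimal control on the past. Its proof conditions a stochastic Fredholm equation, as in \cite{ANV}.

\begin{lemma}\label{formula}
Regard $v^*$ as a random element of $L^2(0,T)$. There is a deterministic $\gamma\in L^2(0,T)$ such that
\begin{equation}\label{forecast}
\E_\tau v^*=Q_0\gamma+Q_\tau\ell_\tau F(\tau,W_{1\tau})+\int_0^\tau b(s,W_{1s})\,ds.
\end{equation}
\end{lemma}

\begin{proof}
The solution of \eqref{state} is
\[
Y_t=\E\Big[e^{-\int_t^Ta(W_{2s})ds}\zeta-\int_t^Te^{-\int_t^ra(W_{2s})ds}v_r\,dr\,\Big|\,\mathcal F_t\Big].
\]
Put $F_t=F(t,W_{1t})$. Since $W_1$ and $W_2$ are independent, for $t<T$ we have
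\begin{equation}\label{field}
Y_t=\mathcal Y_t(W_{2t}),\qquad\text{where }\mathcal Y_t=S_{T-t}F_t-U_t\E_tv.
\end{equation}
Consequently,
\[
2J(v)=G\langle\mathcal Y_0,\mathcal Y_0\rangle_0+\E\int_0^T\langle\mathcal Y_s,\mathcal Y_s\rangle_s\,ds+R\,\E(v,v).
\]
Now let $v=v^*$, and put $\gamma=GU_0^*\mathcal Y_0$ and $\pi_t=\gamma+\int_0^tU_s^*\mathcal Y_s\,ds$. As $\mathcal Y_s$ is $\mathcal F_s^{W_1}$-measurable, the first order condition is $\E(Rv^*-\pi_T,\tilde v)=0$ for all $\tilde v\in\mathcal V_{ad}$. The process
\[
\pi_T(r)=\gamma(r)+\int_0^r\langle\mathcal Y_s,u_{r-s}\rangle_s\,ds
\]
is itself admissible. Therefore $Rv^*=\pi_T$.

For $s\ge t$, \eqref{field} gives $\E_t\mathcal Y_s=S_{T-s}F_t-U_s\E_tv^*$. Applying $\E_t$ to $Rv^*=\pi_T$, we get
\begin{equation}\label{conditioned}
(R+K_t)\E_tv^*=\pi_t+\ell_tF_t.
\end{equation}
Substitution in \eqref{field} yields $\mathcal Y_t=D_tF_t-U_tQ_t\pi_t$. Hence, almost everywhere,
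\[
\frac d{dt}(Q_t\pi_t)=Q_tU_t^*\big(U_tQ_t\pi_t+\mathcal Y_t\big)=b(t,W_{1t}).
\]
Integrate over $[0,\tau]$ and use \eqref{conditioned} with $t=\tau$.
\end{proof}

The second lemma shows that no direction is lost through feedback.

\begin{lemma}\label{rank}
The functions $\partial_zb(\tau,z)$, $z\in\R$, vanish on $[0,\tau)$ and span a space of dimension at least $d(a)$.
\end{lemma}

\begin{proof}
The first assertion holds because $Q_\tau$ commutes with $\chi_\tau$. The closure of the range of $U_\tau$ contains $u_r$ for $0\le r\le T-\tau$. By Lemma \ref{order}(i), $(\ker U_\tau)^\perp$ has dimension at least $d(a)$. Since $Q_\tau$ is invertible, it suffices to prove the following: if $g$ is orthogonal to all $U_\tau^*D_\tau\partial_zF(\tau,z)$, then $\psi=U_\tau g$ is zero. The hypothesis on $g$ reads
\begin{equation}\label{orth}
\langle\psi,D_\tau\rho_{T-\tau}(z-\cdot)\rangle_\tau=0\qquad\text{for all }z\in\R.
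\end{equation}

\emph{Step 1: an adjoint state that vanishes at $T$.} Put $\kappa=Q_\tau U_\tau^*\psi$ and
\[
\mu_t=S_{t-\tau}(\rho_\tau\psi)-\int_\tau^tS_{t-s}(\rho_sU_s\kappa)\,ds,\qquad\tau\le t\le T.
\]
Then $|\mu_t|\le C\rho_t$. By the symmetry of $S$ and of $Q_\tau$, every $f\in\mathcal C$ satisfies
\[
\int\mu_Tf\,dx=\langle\psi,S_{T-\tau}f\rangle_\tau-(\kappa,\ell_\tau f)=\langle\psi,D_\tau f\rangle_\tau.
\]
Thus \eqref{orth} says that $\mu_T*\rho_{T-\tau}=0$. Taking Fourier transforms gives $\mu_T=0$.

\emph{Step 2: the source is bounded by the current state.} For almost every $r\in[t,T]$, symmetry gives
\[
\int\mu_tu_{r-t}\,dx=\big[U_\tau^*\psi-(K_\tau-K_t)\kappa\big](r)=\big[(R+K_t)\kappa\big](r).
\]
Since $K_t$ is nonnegative and commutes with $\chi_t$, we obtain $\|\chi_t\kappa\|_{L^2}\le C\|\mu_t\|_{L^1}$. Therefore
\begin{equation}\label{source}
\|U_t\kappa\|_\infty\le C\|\mu_t\|_{L^1}\le C\|e^{|x|}\mu_t\|_{L^2}.
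\end{equation}
By \eqref{duhamel} and Fubini's theorem,
\[
\mu_t=P_{t-\tau}\mu_\tau+\int_\tau^tP_{t-s}\sigma_s\,ds,\qquad\sigma_s=-a\mu_s-\rho_sU_s\kappa.
\]
As $\tau>0$, \eqref{source} implies $\|e^{|x|}\sigma_s\|_{L^2}\le C\|e^{|x|}\mu_s\|_{L^2}$ on $[\tau,T]$.

\emph{Step 3: backward uniqueness.} We remove the weight by the maps
\[
\Gamma_t^\pm f(x)=e^{\pm x+t/2}f(x\pm t),
\]
which satisfy $\Gamma_t^\pm P_{t-s}=P_{t-s}\Gamma_s^\pm$. Put $q_t=(\Gamma_t^+\mu_t,\Gamma_t^-\mu_t)$ and $f_t=(\Gamma_t^+\sigma_t,\Gamma_t^-\sigma_t)$. In this step, norms and inner products are those of $L^2(\R;\R^2)$. The norm $\|q_t\|$ is comparable to $\|e^{|x|}\mu_t\|_{L^2}$, uniformly in $t$, and likewise for $f_t$ and $\sigma_t$. With $\mathcal A=-\frac12\partial_x^2$, the function $q$ is thus a continuous mild solution of
\[
\dot q+\mathcal Aq=f,\qquad\|f_t\|\le C\|q_t\|,\qquad q_T=0.
\]
The function $\|f_t\|$ is bounded. By Plancherel's theorem, $\dot q$ and $\mathcal Aq$ are therefore square integrable on $[\tau',T]$ for every $\tau'>\tau$.

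We apply the classical Dirichlet quotient argument \cite{BT}. On an interval in $(\tau,T]$ where $q\ne0$, the quotient $\nu=\|\mathcal A^{1/2}q\|^2/\|q\|^2$ is locally absolutely continuous. Since $(\mathcal A-\nu)q$ is orthogonal to $q$,
\[
\dot\nu=\frac{2\big((\mathcal A-\nu)q,\ f-(\mathcal A-\nu)q\big)}{\|q\|^2}\le\frac{C^2}2,\qquad\frac d{dt}\log\|q\|\ge-\nu-C.
\]
Suppose that $q_{\tau'}\ne0$ for some $\tau'>\tau$. Up to the next zero of $q$, the quotient $\nu$ is then bounded above, so $\log\|q\|$ is bounded below. This contradicts the continuity of $q$. Hence $q=0$ on $(\tau,T]$, and also at $\tau$. We conclude that $\rho_\tau\psi=\mu_\tau=0$.
\end{proof}

The third lemma is a conditional version of the volume bound in quantization theory \cite{GL}.

\begin{lemma}\label{quant}
Let $f:[0,\tau]\times\R\to\R^d$ and $\partial_zf$ be bounded and continuous. Suppose that the vectors $\partial_zf(\tau,z)$, $z\in\R$, span $\R^d$. Then there is $c>0$ such that, for all $n$ and all Borel maps $\vartheta_1,\dots,\vartheta_n:\R\to\R^d$,
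\[
\E\min_{j\le n}\Big|\int_0^\tau f(s,W_{1s})ds-\vartheta_j(W_{1\tau})\Big|^2\ge c\,n^{-2/d}.
\]
\end{lemma}

\begin{proof}
By continuity, there are distinct $s_1,\dots,s_d\in(0,\tau)$ and points $z_i$ such that the vectors $\partial_zf(s_i,z_i)$ are independent. Choose a continuous path $w^0$ with $w^0_0=0$ and $w^0_{s_i}=z_i$. Choose nonnegative $h_i\in C_c^\infty(0,\tau)$ with disjoint supports, so concentrated near $s_i$ that the vectors
\[
\int_0^\tau\partial_zf(s,w_s^0)h_i(s)\,ds,\qquad i=1,\dots,d,
\]
are independent. Normalize them by $\int\dot h_i^2ds=1$. For a path $w$, put
\[
\xi_i(w)=-\int_0^\tau\ddot h_i(s)w_s\,ds,\qquad\bar w=w-\sum_i\xi_i(w)h_i.
\]
These maps are continuous in the supremum norm, and $\bar w_\tau=w_\tau$. Under Wiener measure, $\xi$ is a standard Gaussian vector. It is independent of $\bar w$, because $\E[w_t\xi_i]=h_i(t)$.

Let $\Psi(w,x)=\int_0^\tau f(s,w_s+\sum_ix_ih_i(s))ds$. Its Jacobian in $x$ is jointly continuous and is invertible at $(\bar w^0,\xi(w^0))$. Hence there are an open neighbourhood $O$ of $\bar w^0$, a ball $B$ around $\xi(w^0)$ and $c_0>0$ such that
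\[
|\Psi(w,x)-\Psi(w,x')|\ge c_0|x-x'|,\qquad w\in O,\quad x,x'\in B.
\]
Wiener measure has full support, so $\mathbb P(\bar w\in O)>0$.

Fix $\bar w\in O$. Each set $\{x\in B:|\Psi(\bar w,x)-\vartheta_j(\bar w_\tau)|\le\varepsilon\}$ has diameter at most $2\varepsilon/c_0$, and hence Gaussian measure at most $(2\varepsilon/c_0)^d$. Choose $\varepsilon$ so that $n(2\varepsilon/c_0)^d=\frac12\mathbb P(\xi\in B)$. The integral in the statement equals $\Psi(\bar w,\xi)$. By independence, the expectation is at least
\[
\tfrac12\varepsilon^2\,\mathbb P(\xi\in B)\,\mathbb P(\bar w\in O)=c\,n^{-2/d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{rank}, we can choose $d$ independent functions $\partial_zb(\tau,z_i)$. Let $\Pi$ be the orthogonal projection onto their span, which we identify isometrically with $\R^d$. Then $\Pi=\Pi\chi_\tau$.

Let $v\in\mathcal V_{\tau,n}$. The increments of $W_1$ after $\tau$ are independent of $\mathcal F_\tau^{W_1}$, so $\Pi\E_\tau v$ is a Borel function of $(\iota,W_{1\tau})$. By \eqref{gap}, Jensen's inequality and \eqref{forecast},
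\[
J(v)-J(v^*)\ge\frac R2\E\big|\Pi\E_\tau(v^*-v)\big|^2=\frac R2\E\Big|\int_0^\tau\Pi b(s,W_{1s})ds-\vartheta_\iota(W_{1\tau})\Big|^2
\]
for some Borel maps $\vartheta_1,\dots,\vartheta_n$. Lemma \ref{quant} with $f=\Pi b$ proves \eqref{lower}.

For the upper bound, let $d=d(a)<\infty$ and apply Theorem \ref{riccati}. Here $\bar N=0$ and $\beta_2=0$. By \eqref{field} with $v=0$, $\beta_{1t}$ is a bounded function of $(t,W_{1t})$. By \eqref{back} and the Markov property, so is $\varphi_t$. Thus \eqref{forw} takes the form
\begin{equation}\label{markov}
\dot X_t=-(\Lambda^\top+\bar H_t\Upsilon_t)X_t+h(t,W_{1t}),
\end{equation}
where $h$ is bounded and Borel and $X_0$ is deterministic. In particular, $X_\tau$ lies in a fixed cube. Divide it into $\lfloor n^{1/d}\rfloor^d$ equal cubes. At time $\tau$, restart \eqref{markov} from the centre of the cube that contains $X_\tau$. The resulting control belongs to $\mathcal V_{\tau,n}$ and differs from $v^*$ by at most $Cn^{-1/d}$. Now use \eqref{gap}.
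\end{proof}

A \emph{Lipschitz controller with $k$ internal states} is a control of the form
\begin{gather*}
v_t=\theta_0(t,W_{1t},M_t),\\
dM_t=\theta_1(t,W_{1t},M_t)dt+\theta_2(t,W_{1t},M_t)dW_{1t},\qquad M_0\in\R^k.
\end{gather*}
Here the $\theta_i$ are Borel and uniformly Lipschitz in the last variable, and $|\theta_i(t,z,0)|$ is bounded by a polynomial in $|z|$.

\begin{corollary}\label{dimension}
Under Assumptions A1--A3, an optimal Lipschitz controller with $k$ internal states exists if and only if $k\ge d(a)$.
\end{corollary}

\begin{proof}
Sufficiency follows from \eqref{markov}. Suppose that such a controller is optimal and that $k<d(a)$. If $k=0$, then $\Delta_\tau(1)=0$, contrary to \eqref{lower}.

Let $k\ge1$ and $\varepsilon>0$. Divide $[-n^\varepsilon,n^\varepsilon]^k$ into $\lfloor n^{1/k}\rfloor^k$ equal cubes, and round $M_\tau$ to the nearest centre. Since $M_\tau$ has all moments, the mean square error is $O(n^{2\varepsilon-2/k})$. Restart the controller from the rounded value. Stability of Lipschitz SDEs and \eqref{gap} give $\Delta_\tau(n)=O(n^{2\varepsilon-2/k})$. For small $\varepsilon$, this contradicts \eqref{lower} with $d=k+1$.
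\end{proof}

\section{The coefficients of finite order}

It remains to compute $d(a)$.

\begin{theorem}\label{ode}
A bounded Borel function $a$ has finite order if and only if it agrees almost everywhere with a smooth function satisfying
\begin{equation}\label{hierarchy}
p\big(\tfrac12\partial_x^2-a\big)1=0
\end{equation}
for some nonzero real polynomial $p$. This smooth function is then real analytic, and $d(a)$ is the least degree of such a polynomial.
\end{theorem}

\begin{proof}
If $d(a)<\infty$, Lemma \ref{order}(ii) gives analyticity and $L^j1=\phi^\top(-\Lambda)^je$. The characteristic polynomial of $-\Lambda$ has degree $d(a)$ and satisfies \eqref{hierarchy}. Conversely, \eqref{hierarchy} makes $\spn\{L^j1:0\le j<\deg p\}$ invariant under $L$. Lemma \ref{order}(iii) gives $d(a)\le\deg p$.
\end{proof}

Since $L1=-a$, the coefficients of order one are the constants. For $\deg p=d\ge2$, \eqref{hierarchy} is a nonlinear ordinary differential equation of order $2d-2$ for $a$.

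\subsection{Special case: solitary and cnoidal waves}

Let $\sn(\cdot,k)$ be the Jacobi elliptic function of modulus $k$. Recall that $\sn(x,1)=\tanh x$.

\begin{theorem}\label{lame}
Let $\omega>0$, $0<k\le1$ and $\alpha,\lambda,x_0\in\R$, and let
\begin{equation}\label{wave}
a(x)=\alpha+\lambda\omega^2k^2\sn^2\big(\omega(x-x_0),k\big).
\end{equation}
If $\lambda=m(2m+1)$ for an integer $m\ge0$, then $d(a)=m+1$. For every other $\lambda$, $d(a)=\infty$. Moreover, every bounded Borel coefficient of order two is almost everywhere of the form \eqref{wave} with $\lambda=3$.
\end{theorem}

\begin{proof}
The function $s=\sn^2(\omega(x-x_0),k)$ satisfies
\[
(s')^2=4\omega^2s(1-s)(1-k^2s),\qquad s''=\omega^2\big(2-4(1+k^2)s+6k^2s^2\big).
\]
Hence $L$ preserves the polynomials in $s$, and
\[
Ls^j=\omega^2k^2\big[j(2j+1)-\lambda\big]s^{j+1}+\text{terms of degree at most }j.
\]
If the bracket never vanishes, then $L^j1$ has degree $j$ for all $j$, and \eqref{hierarchy} is impossible. If it vanishes at $j=m$, the functions $L^j1$ span exactly the polynomials of degree at most $m$. Theorem \ref{ode} gives the first two assertions.

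Now let $d(a)=2$, with $p(x)=x^2+p_1x+p_0$. Since $L^21=a^2-\frac12a''$, \eqref{hierarchy} becomes
\begin{equation}\label{kdv}
a''=2a^2-2p_1a+2p_0.
\end{equation}
This is the travelling wave equation of the Korteweg--de Vries equation $a_t-4aa_x+a_{xxx}=0$. It gives $(a')^2=\frac43q(a)$ for a monic cubic $q$. Since $a$ is bounded and nonconstant on $\R$, the numbers $e_1=\inf a$ and $e_2=\sup a$ are distinct roots of $q$. As $q\ge0$ between them, the third root satisfies $e_3\ge e_2$. The root $e_1$ is simple, so $a$ attains it at some point $x_0$. Take
\[
\alpha=e_1,\qquad\lambda=3,\qquad\omega^2=\frac{e_3-e_1}3,\qquad k^2=\frac{e_2-e_1}{e_3-e_1}.
\]
The function \eqref{wave} then solves \eqref{kdv} with the same Cauchy data at $x_0$, so it equals $a$.
\end{proof}

\begin{remark}
For $a=3\tanh^2x$, the data in Theorem \ref{riccati} are
\[
\phi=\begin{pmatrix}1\\ \tanh^2x\end{pmatrix},\qquad\Lambda=\begin{pmatrix}0&-1\\3&4\end{pmatrix},\qquad e=\begin{pmatrix}1\\0\end{pmatrix}.
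\]
Letting $\omega\to0$ in \eqref{wave} shows that each order $1,2,\dots,\infty$ occurs arbitrarily close, in the supremum norm, to every constant coefficient.
\end{remark}

\subsection{Special case: periodic coefficients}

Let $C_{2\pi}$ be the Banach space of real continuous $2\pi$-periodic functions with the supremum norm.

\begin{theorem}\label{dense}
The set $\{a\in C_{2\pi}:d(a)<\infty\}$ is dense and meagre in $C_{2\pi}$. It contains no nonconstant trigonometric polynomial.
\end{theorem}

\begin{proof}
If $a$ is a trigonometric polynomial of degree $m\ge1$, then $L^j1$ has degree exactly $jm$. So $d(a)=\infty$ by Theorem \ref{ode}.

The inequality $d(a)\le d$ means that all determinants $\det[u_{r_i}(x_j)]_{i,j=0}^d$ vanish. These determinants are continuous in $a$, so $\{a:d(a)\le d\}$ is closed. It misses the dense set of nonconstant trigonometric polynomials, so it is nowhere dense. The union over $d$ is therefore meagre.

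For density, it suffices to approximate a nonzero real trigonometric polynomial $a_0$. We look for a nearby $a$ that belongs to a finite-dimensional spectral subspace of its own operator $L$. We work in the complex Banach algebra of absolutely convergent Fourier series, with $\|f\|=\sum_j|\hat f_j|\ge\|f\|_\infty$. Let $\mathcal A=-\frac12\partial_x^2$ have its natural domain, which is contained in $C^2$. Put $\varrho=2\|a_0\|$ and fix an integer $l\ge\max\{16\varrho,\deg a_0\}$.

Consider the circle $z=re^{i\theta}$, $|\theta|\le\pi$, where $r=(l^2+l)/2$. The distance from $z$ to the eigenvalues $j^2/2$ of $\mathcal A$ is at least $l/2$. It is also at least $r|\theta|/\pi$. Since $\mathcal A$ is diagonal,
\[
\oint\|(z-\mathcal A)^{-1}\|^2|dz|\le2\int_0^\infty\min\Big\{\frac4{l^2},\frac{\pi^2}{s^2}\Big\}ds=\frac{8\pi}l.
\]
For $\|a\|\le\varrho$, a Neumann series gives $\|(z-\mathcal A-a)^{-1}\|\le2\|(z-\mathcal A)^{-1}\|$ on the circle. Define the Riesz projection
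\[
\Pi(a)=\frac1{2\pi i}\oint(z-\mathcal A-a)^{-1}dz.
\]
Its range lies in the domain of $\mathcal A$ and is invariant under $L=-\mathcal A-a$ \cite[Section III.6.4]{K}. The resolvent identity gives
\begin{equation}\label{lip}
\|\Pi(a)-\Pi(\tilde a)\|\le\frac{16}l\|a-\tilde a\|,\qquad\|a\|,\|\tilde a\|\le\varrho.
\end{equation}
The projection $\Pi(0)$ is the Fourier truncation to $|j|\le l$, so $\Pi(0)a_0=a_0$. Rank is constant along a norm continuous path of projections, so every $\Pi(a)$ has rank $2l+1$.

Consider the map $a\mapsto\Pi(a)a_0$ on the real functions with $\|a\|\le\varrho$. Its values are real, because the circle is invariant under conjugation. By \eqref{lip}, its Lipschitz constant is at most $1/2$, and
\[
\|\Pi(a)a_0-a_0\|\le\frac{32\|a_0\|^2}l\le\|a_0\|.
\]
It is therefore a contraction of this ball into itself. Let $a$ be its fixed point. Then $L1=-a$ lies in the range of $\Pi(a)$, so the span of $1$ and this range is invariant under $L$. By Lemma \ref{order}(iii), $d(a)\le2l+2$. Finally, $\|a-a_0\|_\infty\le32\|a_0\|^2/l$, and $l$ may be taken arbitrarily large.
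\end{proof}

\section{Conclusion}

For the scalar system \eqref{state}, the finite-dimensional solution of \cite{WWY} extends to the unobserved coefficient $a(W_2)$, for all weights and terminal states, exactly when $a$ solves one of the equations \eqref{hierarchy}. The required dimension is $d(a)$, and it equals the dimension of the state only for constant $a$. Under Assumption A3, an excess cost $\varepsilon$ requires $\frac12d(a)\log_2(1/\varepsilon)+O(1)$ bits at any fixed intermediate time when $d(a)$ is finite. For all other coefficients, including every nonzero multiple of $\cos x$, no constant multiple of $\log(1/\varepsilon)$ bits suffices as $\varepsilon\to0$.

The constant in the lower bound is not explicit, and we have not found the exact decay of $\Delta_\tau(n)$ when $d(a)=\infty$. The lower bound with nonzero weights on $Z_1,Z_2$, and unobserved coefficients in front of these terms in the generator, are also not treated here.

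\end{document}
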